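\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\spanF}{\operatorname{span}\F}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Discrimination Theorem for GANs:\\
A Proof by Choosing and Sorting Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative adversarial network compares two distributions through the
expectations of its discriminators. Zhang, Liu, Zhou, Xu and He showed that
these expectations determine the distribution if the discriminators and the
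constants span a dense space of bounded continuous functions, and that the
converse holds on compact metric spaces. The standard proof of the converse
combines the Hahn--Banach theorem, the Riesz representation theorem and the
Hahn decomposition. We prove the full theorem with none of them. We choose
pairs of points greedily, sort them, and take a pointwise limit. The argument
has no linear functionals or signed measures, and the only measure whose
existence it assumes is Lebesgue measure on the unit interval. The Riesz
theorem for compact metric spaces comes out as a corollary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many versions of generative adversarial networks (GANs) \citep{goodfellow}
measure the gap between a data distribution $\mu$ and a model $\nu$ by
\[
d_\F(\mu,\nu)=\sup_{f\in\F}\big|\E_\mu[f]-\E_\nu[f]\big|,
\]
where $\F$ is a set of discriminators. Such a loss identifies the data
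distribution only if it vanishes at $\nu=\mu$ alone. The main theorem of
\citet[Theorem~2.2]{zhang} says when this happens: density of the span of
$\F$ is always sufficient, and on a compact space it is also necessary.

Sufficiency takes a few lines. The difficulty is in necessity, where one starts
from a function that cannot be approximated and has to produce two
distributions that $\F$ cannot tell apart. The standard proof leaves their
construction to the Riesz representation theorem. We construct them directly.

\paragraph{Contribution.}
The statements in this paper are known. The contribution is the proof.
\begin{enumerate}
\item We derive necessity from one lemma, which is proved by expanding a square
and taking a limit of monotone functions. See Section~\ref{sec:disc} for the
statements and Appendix~\ref{app:disc} for the complete proof.
\item We read off the largest error that moment matching can leave in the
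expectation of a given function, and we recover the Riesz theorem. The second
deduction shows how much of the theorem the standard proof obtains by citation.
See Section~\ref{sec:cons}.
\end{enumerate}

\subsection{Notations}

Throughout, $(X,d_X)$ is a nonempty metric space and a \emph{distribution} is a
Borel probability measure. We write $C(X)$ for the real continuous functions
and $C_b(X)$ for the bounded ones, with the uniform norm $\|\cdot\|_\infty$.
As in \citet{zhang}, $\spanF$ is the linear space generated by $\F$ \emph{and
the constants}. We put $\dist(g,\spanF)=\inf_{f\in\spanF}\|g-f\|_\infty$. The
Euclidean inner product and norm are $s\cdot u$ and $|s|$.

From measure theory we use Lebesgue measure on $(0,1]$ and three basic facts:
the bounded convergence theorem; a pointwise limit of Borel maps into a metric
space is Borel; and two distributions that agree on all closed sets are equal.

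\section{Discriminative properties through a zero-mean lemma}
\label{sec:disc}

\begin{definition}
A set $\F\subset C_b(X)$ is \emph{discriminative} if any two distributions
$\mu,\nu$ with $\E_\mu[f]=\E_\nu[f]$ for all $f\in\F$ are equal.
\end{definition}

\begin{theorem}[Theorem 2.2 in \citet{zhang}]\label{thm:main}
Let $X$ be a metric space and $\F\subset C_b(X)$.
\begin{enumerate}
\item[i)] If $\spanF$ is dense in $C_b(X)$, then $\F$ is discriminative.
\item[ii)] If $X$ is compact and $\F$ is discriminative, then $\spanF$ is dense
in $C_b(X)$.
\end{enumerate}
\end{theorem}

\begin{remark}
This is the generality of the original, whose definition and proof are set in
metric spaces. The space $X$ need not lie in $\R^d$, and $\F$ need not be
countable, parametric or uniformly bounded. Our proof of i) is the usual one
\citep[Lemma~9.3.2]{dudley}. The simplification is in ii).
\end{remark}

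A strictly positive function cannot have mean zero. For a linear space of
continuous functions on a compact space, this is the only obstruction to making
all the means vanish at once.

\begin{lemma}[Zero-mean lemma]\label{lem:zero}
Let $Z$ be a nonempty compact metric space, and let $H$ be a linear subspace of
$C(Z)$ such that $\min_Z h\le0$ for every $h\in H$. Then there is a Borel map
$\zeta\colon(0,1]\to Z$ with
\[
\int_0^1h(\zeta(t))\,dt=0\qquad\text{for all }h\in H.
\]
\end{lemma}

\paragraph{Choosing and sorting points.}
The hypothesis lets us pick each new point so that its vector of function
values has a nonpositive inner product with the sum of the earlier vectors. The
averages over a long list of such points are then small. Reordering a list does
not change its averages, so we may sort it. Sorted lists, viewed as step
functions on $(0,1]$, have a pointwise convergent subsequence, and the limit
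is $\zeta$.

\paragraph{From one map to two distributions.}
We apply the lemma on $Z=X\times X$, to the differences $f(x)-f(y)$ with
$f\in\spanF$ and one further function that prescribes a gap in the mean of a
given $g$. In the language of GANs, the two coordinates of $\zeta$ are two
generators driven by uniform noise. Their outputs agree on $\F$ and differ on
$g$ by $2\dist(g,\spanF)$. If $\F$ is discriminative, this distance must be
zero.

\section{Consequences of the construction}
\label{sec:cons}

Nothing in this section is needed for Theorem~\ref{thm:main}. We first note
that the pair of distributions just described is extremal.

\begin{corollary}\label{cor:gap}
Let $X$ be compact, $\F\subset C(X)$ and $g\in C(X)$. Then
\[
\max\big\{\E_\mu[g]-\E_\nu[g]\colon
\E_\mu[f]=\E_\nu[f]\text{ for all }f\in\F\big\}=2\dist(g,\spanF),
\]
where the maximum is over pairs of distributions on $X$.
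\end{corollary}

This is the classical duality between moment matching and best approximation;
see \citet[Appendix~E]{wuyang} for the case of polynomials. Next,
Theorem~\ref{thm:main} gives back the representation theorem that its standard
proof cites.

\begin{corollary}[Riesz representation]\label{cor:riesz}
Let $X$ be a compact metric space. Every bounded linear functional on $C(X)$ is
integration against a difference of two finite Borel measures.
\end{corollary}

The deduction takes a few lines and uses only the statement of
Theorem~\ref{thm:main}. Any proof of the theorem therefore does, or cites, the
work of proving the Riesz theorem, and a comparison of proofs has to count that
work.

\begin{remark}[Comparison with the proof in \citet{zhang}]\label{rem:compare}
Each of the three theorems used there is replaced by an elementary step.
\begin{center}
\begin{tabular}{lll}
\hline
Task & Standard proof & This proof\\
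\hline
Use the failure of density & Hahn--Banach theorem & expand $|s+u|^2$\\
Produce a measure & signed Riesz theorem & sort and take a limit\\
Obtain two distributions & Hahn decomposition & take two coordinates\\
\hline
\end{tabular}
\end{center}
With the three theorems granted, the standard proof is one paragraph long, and
we do not claim to shorten that paragraph. The gain is that the argument of
Appendix~\ref{app:disc}, about a page including its routine preliminaries,
replaces the paragraph together with the proofs of all three theorems.
\end{remark}

\section{Related work}
\label{sec:related}

Part ii) of Theorem~\ref{thm:main} predates GANs: \citet{mcafee} state it as a
consequence of the Hahn--Banach theorem. The pairing of Hahn--Banach with Riesz
is also the method of \citet{cybenko} for neural networks, and it underlies the
descriptions of universal and characteristic kernels by measures
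\citep{wangzhang,simongabriel,steinwart}. It gives the simplest earlier proof of
ii) that we know. One could instead apply a minimax theorem to
$\E_\mu[g-f]-\E_\nu[g-f]$, but this cites both a duality theorem and the weak
compactness of the set of distributions.

The standard route can be shortened by using a short proof of the Riesz theorem.
\citet{garling} gives one based on the Hahn--Banach theorem, the Stone--\v{C}ech
compactification and Carath\'eodory's extension theorem. \citet{majer} apply
Carath\'eodory's theorem to the regions between graphs in $X\times\R$.
\citet{delrio} reduce the case of compact subsets of $\R$ to that of an
interval. These results concern positive functionals. To reach ii) from them,
one must still find a functional that annihilates $\spanF$ and split it into
positive parts. Our proof has neither step, and it extends no set function.

The ingredients of our proof are old. Lemma~\ref{lem:zero} is a known
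infinite-dimensional form of the alternative of \citet{gordan}, usually proved
by separation and the Riesz theorem. The greedy estimate is the one in
approachability \citep{blackwell} and in the analysis of the perceptron
\citep{novikoff}. Its use for matching moments is the idea of herding
\citep{welling,bach}, which is the closest earlier work to our first step;
\citet{chenwelling} explain its link with the perceptron. Herding normally takes
its target moments from a given distribution, whereas we use the iteration to
show that a distribution exists.

Our second step is a proof of Prokhorov's compactness theorem for empirical
measures on a compact metric space. It combines the selection argument of
\citet{helly}, the representation of distributions on the unit interval as in
\citet{skorokhod}, and the ternary coding of a sequence of sets of
\citet{szpilrajn}. See \citet{chin} for another proof of Prokhorov's theorem
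that avoids the Riesz theorem. We are not aware of an earlier proof of
Theorem~\ref{thm:main} that puts these ingredients together.

\section{Conclusions}

We proved the discrimination theorem for GANs by building the two
indistinguishable distributions from finite lists of points. A greedy choice
makes the moments nearly match, and sorting makes the lists converge along a
subsequence. The passage to a subsequence gives no rate, so the proof is not an
algorithm for the limiting pair. We have not revisited the generalization bounds
of \citet{zhang}, which rest on separate arguments.

\appendix

\section{Proofs of results in Section~\ref{sec:disc}}
\label{app:disc}

We use two routine facts, which are proved at the end of this appendix.
\begin{enumerate}
\item[(a)] A compact metric space $Z$ has a countable base of open sets
$B_1,B_2,\dots$, and every subset of $C(Z)$ is separable.
\item[(b)] (Helly) Every sequence of nondecreasing functions
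$q_n\colon(0,1]\to[0,1]$ has a pointwise convergent subsequence.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
\emph{Choose.} Let $h_1,h_2,\dots$ be a dense sequence in the unit ball of $H$.
Fix $n$ and put $u=(h_1,\dots,h_n)$, so that $|u(z)|^2\le n$ for all $z$. Start
from $s_0=0\in\R^n$. Given $s_{i-1}$, the function $s_{i-1}\cdot u$ lies in $H$,
so there is a point $z_i$ with $s_{i-1}\cdot u(z_i)\le0$. Put
$s_i=s_{i-1}+u(z_i)$. Then
\[
|s_i|^2=|s_{i-1}|^2+2\,s_{i-1}\cdot u(z_i)+|u(z_i)|^2\le|s_{i-1}|^2+n,
\]
and hence $|s_{n^2}|\le n^{3/2}$.

\emph{Sort.} Give each $z\in Z$ the key
$c(z)=\sum_{j\ge1}3^{-j}\mathbf 1_{B_j}(z)\in[0,1]$. List $z_1,\dots,z_{n^2}$
in nondecreasing order of their keys, and for $t\in(0,1]$ let $\zeta_n(t)$ be
entry number $\lceil n^2t\rceil$ of the list. Then
\begin{equation}\label{eq:small}
\Big|\int_0^1h_k(\zeta_n(t))\,dt\Big|
=\frac1{n^2}\Big|\sum_{i=1}^{n^2}h_k(z_i)\Big|
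\le\frac{|s_{n^2}|}{n^2}\le\frac1{\sqrt n}\qquad(k\le n).
\end{equation}
The functions $c\circ\zeta_n$ are nondecreasing, so by (b) we may pass to a
subsequence along which they converge at every $t$.

The points $\zeta_n(t)$ then converge as well. Two keys whose digits first
differ in place $j$ are at least $3^{-j}-\sum_{l>j}3^{-l}=3^{-j}/2$ apart, so
each digit $\mathbf 1_{B_j}(\zeta_n(t))$ is eventually constant. By compactness
$\zeta_n(t)$ has a cluster point $\zeta(t)$. Any $B_j$ containing $\zeta(t)$
contains $\zeta_n(t)$ for infinitely many $n$, and therefore for all large $n$.
Thus $\zeta_n(t)\to\zeta(t)$.

The map $\zeta$ is Borel, being a pointwise limit of step functions. Bounded
convergence in \eqref{eq:small} gives $\int_0^1h_k(\zeta(t))\,dt=0$ for every
$k$. By density and scaling the same holds for every $h\in H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
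i) If $\E_\mu$ and $\E_\nu$ agree on $\F$, they agree on $\spanF$, and so on its
uniform closure $C_b(X)$. For a nonempty closed set $A$, the functions
$\max\{0,1-n\,d_X(\cdot,A)\}$ converge boundedly to $\mathbf 1_A$. Hence
$\mu(A)=\nu(A)$, and $\mu=\nu$.

ii) Let $g\in C(X)$ and $\delta=\dist(g,\spanF)$. On $Z=X\times X$, let $H$ be
the linear space of the functions
\[
h(x,y)=f(x)-f(y)+a\big(g(x)-g(y)-2\delta\big),\qquad f\in\spanF,\ a\in\R.
\]
The function $\varphi=f+ag$ is at distance $|a|\delta$ from $\spanF$. Since
$\spanF$ contains the constant $(\max\varphi+\min\varphi)/2$, we get
$\max\varphi-\min\varphi\ge2|a|\delta$. Therefore
\[
\min_Zh=\min\varphi-\max\varphi-2a\delta\le0,
\]
and Lemma~\ref{lem:zero} applies. Let $\mu$ and $\nu$ be the laws of the two
coordinates of $\zeta(t)$ for $t$ uniform on $(0,1]$. Taking first $a=0$, and
then $f=0$ and $a=1$, gives
\begin{equation}\label{eq:pair}
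\E_\mu[f]=\E_\nu[f]\quad\text{for all }f\in\F,
\qquad\E_\mu[g]-\E_\nu[g]=2\delta.
\end{equation}
If $\F$ is discriminative, then $\mu=\nu$ and so $\delta=0$. As $g$ was
arbitrary, $\spanF$ is dense.
\end{proof}

\begin{proof}[Proof of facts (a) and (b)]
(a) For each $k$, cover $Z$ by finitely many open balls of radius $1/k$.
Together these balls form a base. By uniform continuity, each $h\in C(Z)$ is a
uniform limit of rational-valued functions of finitely many indicators
$\mathbf 1_{B_j}$. There are countably many such functions, so $C(Z)$ lies in a
separable metric space, and all its subsets are separable.

(b) Pass to a diagonal subsequence that converges at every rational
$r\in(0,1]$, say to $q(r)$. For irrational $t$, all cluster points of $q_n(t)$
lie in $[\sup_{r<t}q(r),\,\inf_{r>t}q(r)]$. These intervals have disjoint
interiors, so for all but countably many $t$ the interval is a single point and
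$q_n(t)$ converges. A second diagonal subsequence handles the remaining $t$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:cons}}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
If $\E_\mu$ and $\E_\nu$ agree on $\F$, then for every $f\in\spanF$,
\[
\E_\mu[g]-\E_\nu[g]=\E_\mu[g-f]-\E_\nu[g-f]\le2\|g-f\|_\infty.
\]
This gives the upper bound. The pair in \eqref{eq:pair}, which was constructed
without assuming $\F$ discriminative, attains it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:riesz}]
Let $L$ be the functional. Fix $x_0\in X$ and put $L_0(f)=L(f)-L(1)f(x_0)$. If
$L_0=0$ we are done. Otherwise $\F=\ker L_0$ is a proper closed subspace that
contains the constants, so by Theorem~\ref{thm:main}~ii) two distributions
$\mu\ne\nu$ have the same expectations on it. Since $\E_\mu-\E_\nu$ vanishes on
$\ker L_0$, it equals $bL_0$ for some $b\in\R$, and $b\neq0$ by
Theorem~\ref{thm:main}~i) applied to $C(X)$. Hence
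$L(f)=L(1)f(x_0)+b^{-1}\big(\E_\mu[f]-\E_\nu[f]\big)$.
\end{proof}

\end{document}
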